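\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\ALCH}{\ensuremath{\mathcal{ALCH}}\xspace}
\newcommand{\ALCQ}{\ensuremath{\mathcal{ALCQ}}\xspace}
\newcommand{\ALCHQ}{\ensuremath{\mathcal{ALCHQ}}\xspace}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\sub}{\mathsf{sub}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\size}[1]{\lVert #1\rVert}

\title{Computation of \ALC Interpolants under \ALCHQ Ontologies\\
without Mosaic Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

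\begin{document}
\maketitle

\begin{abstract}
Jung, Ko{\l}odziejski, and Wolter showed that \ALC interpolants, when they
exist, can be computed in double exponential time (as DAGs) under \ALCH
ontologies, and in fourfold exponential time under \ALCQ ontologies. Each
result has its own construction on top of a mosaic elimination procedure. We
give one short proof of both. An explicit recurrence defines an \ALC concept
that is an interpolant whenever any \ALC concept over the given signature is.
Its DAG representation can be built in double exponential time, even for
\ALCQ concepts under \ALCHQ ontologies with numbers in binary. This also
improves the bound for \ALCQ and settles the combined case that they left open.
\end{abstract}

\section{Introduction}

An interpolant for an inclusion $C\sqsubseteq D$ is a concept over a
prescribed signature $\Sigma$ that lies between $C$ and $D$. In description
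logic (DL), interpolants supply explicit definitions, explanations of
subsumptions, and concepts that tell positive from negative examples;
see~\cite{survey} for a survey. For these purposes one needs the concept itself.
In DLs with the Craig interpolation property, such as \ALC, an interpolant over
the shared signature can be read off a proof of the inclusion~\cite{CFS13}.

This method breaks down if the ontology contains role inclusions, or if the
input uses number restrictions and the interpolant must not. A valid inclusion
may then have no \ALC interpolant. Whether it has one can be decided in double
exponential time for \ALCH~\cite{AJMOW23} and for \ALCQ~\cite{KTWZ25}. Both
procedures work with \emph{mosaics}, sets of types that are candidates for being
realized at $\Sigma$-bisimilar elements, and delete mosaics until the remaining
ones can be assembled into a model. Jung, Ko{\l}odziejski, and
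Wolter~\cite{JKW25} made these procedures constructive by attaching to every
deleted mosaic a \emph{polyadic separator}, a tuple of concepts that certifies
the deletion. For \ALCH, they compute the DAG representation of an interpolant
in double exponential time~\cite[Theorem~4]{JKW25}. For \ALCQ, a second
construction gives an interpolant of triple exponential size, also as a DAG, in
fourfold exponential time~\cite[Theorem~8]{JKW25}. They leave the combination
\ALCHQ open. In later work~\cite{JKW26}, they eliminate sets of mosaics to
obtain optimal size bounds for hybrid logics, including graded ones. Those
bounds concern interpolants in the input language and logics without role
inclusions.

The purpose of this paper is to give a simpler proof of both theorems
of~\cite{JKW25}. We label every element $d$ of a model with the set of types
that $d$ might have, judging from the symbols in $\Sigma$. At first this is the
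set of all types. In each round, $d$ drops the types that do not fit its
concept names and the current labels of its successors. Labels are definable in
\ALC, and we show two things:
\begin{itemize}
\item the actual type of $d$ is never dropped;
\item after doubly exponentially many rounds, the types in any label can be
realized at mutually $\Sigma$-bisimilar elements of some model.
\end{itemize}
Hence ``my label has a type that contains $C$'' is an interpolant if there is
one. The argument needs no elimination procedure and its correctness proof, no
separators for individual mosaics, no lemma for merging separators, and no
compactness. It treats \ALCHQ in one go and yields a DAG in double exponential
time.

Several ingredients come from earlier work. The closest is the \ALCQ
construction in~\cite[Section~4]{JKW25}, which already keeps one concept per
type and classifies successors by Boolean combinations of these concepts. It
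follows the elimination one mosaic at a time and tests the resulting concepts
for satisfiability. We use a fixed combinatorial test instead, and let the
labels determine which mosaics survive. Models built from type--mosaic pairs
appear in~\cite{AJMOW23} and, with copies for counting, in~\cite{KTWZ25}; our
stars are a variant of the witnesses used in~\cite{KTWZ25,JKW25}. The
stabilization argument is the one familiar from type
elimination~\cite{Pratt79}, and the labelling resembles the subset construction
for tree automata.

\section{Preliminaries}

We use standard DL notation~\cite{textbook}. \emph{\ALCQ concepts} are built
from $\top$ and concept names using $\neg$, $\sqcap$, and \emph{restrictions}
$(\geq k\ r.C)$, where $r$ is a role name and $k\geq 0$ is written in binary. In
an interpretation $\Imc$, this restriction holds at the elements with at least
$k$ $r$-successors in $C^\Imc$. \emph{\ALC concepts} use only $k=1$, written
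$\exists r.C$. We use $\bot$, $\sqcup$, $\forall$, and $\leq$ as the usual
abbreviations; empty conjunctions are $\top$ and empty disjunctions are $\bot$.
An \emph{\ALCHQ ontology} $\Omc$ is a finite set of inclusions $C\sqsubseteq D$
between \ALCQ concepts and \emph{role inclusions} $r\sqsubseteq s$ between role
names. \ALCQ ontologies have no role inclusions, and \ALCH ontologies use only
\ALC concepts. We write $\Omc\models C\sqsubseteq D$ if $C^\Imc\subseteq D^\Imc$
in all models $\Imc$ of $\Omc$, and $\size{X}$ for the length of $X$ as a word.
The \emph{DAG representation} of a concept stores repeated subconcepts once.

A \emph{signature} $\Sigma$ is a set of concept and role names, and an
\emph{$\ALC(\Sigma)$ concept} is an \ALC concept with all its names in $\Sigma$.
Such a concept $E$ is an \emph{$\ALC(\Sigma)$ interpolant for
$\Omc\models C_0\sqsubseteq D_0$} if $\Omc\models C_0\sqsubseteq E$ and
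$\Omc\models E\sqsubseteq D_0$. We assume that every name in $\Sigma$ occurs in
$\Omc$, $C_0$, or $D_0$. Nothing is lost: other names can be made empty in any
model, so an interpolant remains one when its subconcepts $A$ and $\exists r.C$
with such a name $A$ or $r$ are replaced by $\bot$.

A \emph{$\Sigma$-bisimulation on $\Imc$} is a symmetric relation $Z$ on
$\Delta^\Imc$ such that for all $(d,e)\in Z$:
\begin{description}
\item[Atom] $d$ and $e$ satisfy the same concept names from $\Sigma$;
\item[Forth] if $s\in\Sigma$ and $(d,d')\in s^\Imc$, then there is $e'$ with
$(e,e')\in s^\Imc$ and $(d',e')\in Z$.
\end{description}
Elements related by such a $Z$ are \emph{$\Sigma$-bisimilar}. By induction on
concepts, they satisfy the same $\ALC(\Sigma)$ concepts. The only other fact we
use is that satisfiability of an \ALCQ concept in a model of an \ALCHQ ontology
is decidable in exponential time, with numbers in binary~\cite{Tobies01}. It
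serves only to list the types.

\section{Role Inclusions and Qualified Number Restrictions}

The following example shows that both constructors cause the same difficulty,
and how we get around it.

\begin{example}
Under $\{r\sqsubseteq s,\ r\sqsubseteq s'\}$, the concept $\exists r.\top$
forces an $s$-successor to coincide with an $s'$-successor. The concept
$(\leq 1\ s.\top)$ forces all $s$-successors to coincide. An \ALC concept that
does not use $r$ can say neither. But if $L_1,\dots,L_p$ partition the domain,
then the two concepts imply, respectively,
\[
\bigsqcup_{j\leq p}(\exists s.L_j\sqcap\exists s'.L_j)
\qquad\text{and}\qquad
\bigsqcup_{j\leq p}\forall s.L_j .
\]
Capturing all consequences up to a given role depth requires concepts of
non-elementary size~\cite[Theorems~3 and~7]{JKW25}. We will see that
interpolation needs only one partition for each depth, whose blocks are indexed
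by sets of types.
\end{example}

\begin{theorem}\label{thm:main}
Let $\Omc$ be an \ALCHQ ontology, $C_0,D_0$ be \ALCQ concepts, $\Sigma$ be a
signature, and $m=\size{\Omc}+\size{C_0}+\size{D_0}$. If an $\ALC(\Sigma)$
interpolant for $\Omc\models C_0\sqsubseteq D_0$ exists, then the DAG
representation of one can be computed in time $2^{2^{O(m)}}$. Written out in
full, this interpolant has at most triple exponential size and can be computed
in triple exponential time.
\end{theorem}

Theorems~4 and~8 of~\cite{JKW25} follow by taking $\Omc$ in \ALCH and in \ALCQ,
respectively.

Fix $\Omc,C_0,D_0,\Sigma$, and consider only role names that occur in this
input. Let $\sub$ be the set of subconcepts of $\Omc,C_0,D_0$. A \emph{type} is
a set $\tp_\Imc(d)=\{C\in\sub\mid d\in C^\Imc\}$, where $\Imc$ is a model of
$\Omc$ and $d\in\Delta^\Imc$. A \emph{mosaic} is a set of types. Let $N$ be the
number of mosaics, and let $K$ be the sum of the numbers $k$ over all
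restrictions $(\geq k\ r.C)\in\sub$.

\smallskip\noindent\textbf{Stars.}
A \emph{link} is a tuple $(R,u,U,i)$ in which $R$ is a set of role names that is
closed upwards under the role inclusions of $\Omc$, $U$ is a mosaic, $u\in U$,
and $0\leq i\leq K$. It describes a successor that is reached by the roles in
$R$ and has type $u$ and label $U$; the index $i$ provides copies. The link
\emph{counts for} $(\geq k\ r.C)$ if $r\in R$ and $C\in u$. A set $W$ of links
is a \emph{star for} a type $t$ if, for all $(\geq k\ r.C)\in\sub$,
\[
(\geq k\ r.C)\in t
\quad\text{iff}\quad
\text{at least $k$ links in $W$ count for $(\geq k\ r.C)$.}
\]
Let $F_t$ be the set of links that count for no restriction in
$\sub\setminus t$. A star for $t$ remains one when links from $F_t$ are added.
The part of a set $W$ of links that is visible in $\Sigma$ is
\[
\view(W)=\{(s,U)\mid (R,u,U,i)\in W,\ s\in R\cap\Sigma\}.
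\]

\smallskip\noindent\textbf{The Recurrence.}
Let $\at(t)$ be the conjunction of $A$ for the concept names $A\in\Sigma\cap t$
and of $\neg A$ for the concept names $A\in\Sigma\setminus t$. For all types
$t$, mosaics $U$, and $n\geq 0$, define $\ALC(\Sigma)$ concepts by
\begin{align*}
E^0_t&=\top,
\qquad\qquad
L^n_U=\bigsqcap_{u\in U}E^n_u\ \sqcap\ \bigsqcap_{u\notin U}\neg E^n_u,\\
E^{n+1}_t&=E^n_t\sqcap\at(t)\sqcap
\bigsqcup_{\substack{W\text{ star for }t\\ |W|\leq K}}
\Bigl(\ \bigsqcap_{(s,U)\in\view(W)}\exists s.L^n_U\ \sqcap
\bigsqcap_{(s,U)\notin\view(W\cup F_t)}\neg\exists s.L^n_U\Bigr),
\end{align*}
where $u$ ranges over types and $s$ over role names in $\Sigma$. Our
interpolant will be
\[
E=\bigsqcup_{t\text{ type},\ C_0\in t}E^N_t .
\]
To read the recurrence, define the \emph{label} and the \emph{view} in round $n$
of an element $d$ of an interpretation $\Imc$, which we omit from the notation:
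\[
\lambda_n(d)=\{t\mid d\in(E^n_t)^\Imc\},
\qquad
\view_n(d)=\{(s,\lambda_n(e))\mid s\in\Sigma,\ (d,e)\in s^\Imc\}.
\]
The concept $L^n_U$ holds exactly at the elements with label $U$. Thus
$t\in\lambda_{n+1}(d)$ iff $t\in\lambda_n(d)$, $d$ satisfies $\at(t)$, and some
star $W$ for $t$ with $|W|\leq K$ satisfies
\begin{equation}
\view(W)\subseteq\view_n(d)\subseteq\view(W\cup F_t).\tag{$\ast$}\label{eq:test}
\end{equation}

\begin{lemma}\label{lem:local}
Let $\Imc$ be a model of $\Omc$, $d\in\Delta^\Imc$, and $n\geq 0$. Then
\begin{enumerate}
\item[(i)] $\tp_\Imc(d)\in\lambda_n(d)$;
\item[(ii)] every $t\in\lambda_{n+1}(d)$ has a star whose view is exactly
$\view_n(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in\Delta^\Imc$ let $R_e=\{r\mid (d,e)\in r^\Imc\}$. This set is closed
upwards, as $\Imc$ is a model of $\Omc$.

(i) The case $n=0$ is trivial. Assume the claim for $n$ and all elements, and
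let $t=\tp_\Imc(d)$. Then $t\in\lambda_n(d)$ and $d$ satisfies $\at(t)$, so it
remains to find $W$. For each $(\geq k\ r.C)\in\sub$, mark $k$ of the
$r$-successors of $d$ in $C^\Imc$, or all of them if there are fewer than $k$.
At most $K$ elements get marked. Give them distinct indices $i_e\leq K$, and put
$i_e=0$ for all other $e\in\Delta^\Imc$. By the induction hypothesis,
\[
x_e=(R_e,\ \tp_\Imc(e),\ \lambda_n(e),\ i_e)
\]
is a link. It counts for $(\geq k\ r.C)\in\sub$ iff $e$ is an $r$-successor of
$d$ in $C^\Imc$. Hence $W=\{x_e\mid e\text{ is marked}\}$ is a star for $t$ with
$|W|\leq K$, and $x_e\in F_t$ for all unmarked $e$. Since
$\view_n(d)=\view(\{x_e\mid e\in\Delta^\Imc\})$, we obtain~\eqref{eq:test}.

(ii) Take a star $W$ for $t$ that satisfies~\eqref{eq:test}, and let
$(s,U)\in\view_n(d)\setminus\view(W)$. Then $d$ has an $s$-successor $e$ with
$\lambda_n(e)=U$, and there is a link $(R,u,U,i)\in F_t$ with $s\in R$. The link
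$(R\cap R_e,u,U,i)$ is also in $F_t$. Its view contains $(s,U)$ and is contained
in $\view_n(d)$. Add one such link to $W$ for every missing pair $(s,U)$.
\end{proof}

The label of a particular element may still shrink after any number of rounds.
The point of the next proof is that the collection of mosaics contained in
\emph{some} label soon stalls, and that this suffices to build a model.

\begin{lemma}\label{lem:global}
There is a model $\Jmc$ of $\Omc$ (provided $\Omc$ has a model at all) such
that, for every element $d$ of any model of $\Omc$, the types in $\lambda_N(d)$
are realized at mutually $\Sigma$-bisimilar elements of $\Jmc$.
\end{lemma}

\begin{proof}
Let $\Mmc_n$ be the set of mosaics $T$ such that $T\subseteq\lambda_n(d)$ for
some element $d$ of some model of $\Omc$. Labels only shrink, so
$\Mmc_0\supseteq\Mmc_1\supseteq\cdots$. As there are $N$ mosaics, we can fix
$n\leq N$ with $\Mmc_n=\Mmc_{n+1}$. Call this set $\Mmc$. It contains all labels
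$\lambda_n(d)$ and $\lambda_N(d)$ that occur in models of $\Omc$.

For each $T\in\Mmc$, choose an element $d_T$ of a model of $\Omc$ with
$T\subseteq\lambda_{n+1}(d_T)$. By Lemma~\ref{lem:local}(ii), each $t\in T$ has
a star $W_{t,T}$ with
\[
\view(W_{t,T})=\view_n(d_T)\subseteq\Sigma\times\Mmc .
\]
Note that this view does not depend on $t$. For mosaics $T\notin\Mmc$ and
$t\in T$, let $W_{t,T}$ be any star for $t$. There is one by
Lemma~\ref{lem:local}, applied to an element of type $t$.

The domain of $\Jmc$ is the set of all links. A link $x=(R,t,T,i)$ satisfies the
concept names in $t$, and its $r$-successors are the links in $W_{t,T}$ whose
first component contains $r$. We claim that $x\in C^\Jmc$ iff $C\in t$, for all
$C\in\sub$. This follows by induction on $C$. Concept names and Boolean
connectives are immediate. For $(\geq k\ r.D)$, the induction hypothesis shows
that the $r$-successors of $x$ in $D^\Jmc$ are the links in $W_{t,T}$ that count
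for this restriction, and $W_{t,T}$ is a star for $t$. So $x$ has type $t$. As
types come from models of $\Omc$, the concept inclusions of $\Omc$ hold in
$\Jmc$. The role inclusions hold because first components are closed upwards.

Let $Z$ relate two links if they have the same mosaic $T$ and $T\in\Mmc$. Then
Atom holds, because $d_T$ satisfies $\at(t)$ for all $t\in T$. For $s\in\Sigma$,
a link with mosaic $T\in\Mmc$ has an $s$-successor with mosaic $U$ iff
$(s,U)\in\view_n(d_T)$. This condition depends only on $T$, $s$, and $U$, and it
implies $U\in\Mmc$, so Forth holds too. Thus $Z$ is a $\Sigma$-bisimulation. For
$T=\lambda_N(d)$, the links $(\emptyset,t,T,0)$ with $t\in T$ are the required
elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:local}(i) gives $\Omc\models C_0\sqsubseteq E$. Suppose that
$\Omc\not\models E\sqsubseteq D_0$, say $d\in E^\Imc\setminus D_0^\Imc$ for a
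model $\Imc$ of $\Omc$. Then $\lambda_N(d)$ has a type that contains $C_0$. By
Lemma~\ref{lem:local}(i) it also has a type that does not contain $D_0$, namely
$\tp_\Imc(d)$. Lemma~\ref{lem:global} yields $\Sigma$-bisimilar elements
$x\in C_0^\Jmc$ and $y\notin D_0^\Jmc$ in a model $\Jmc$ of $\Omc$. An
$\ALC(\Sigma)$ interpolant would be true at $x$ and false at $y$, so none
exists. Hence $E$ is an interpolant if there is one.

We turn to the cost of building $E$. The types, at most $2^m$ in number, are
found by at most $2^m$ satisfiability tests, each of time exponential in a
polynomial in $m$. We have $N\leq 2^{2^m}$ and $K\leq m2^m$. So there are
$\ell\leq 2^m\cdot 2^m\cdot N\cdot(K+1)$ links, and at most
\[
(\ell+1)^K=2^{2^{O(m)}}
\]
sets of at most $K$ links. We list these sets, check by counting which of them
are stars for which types, and compute the sets $F_t$ and the views. Each of the
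$N$ rounds then adds $N$ concepts $L^n_U$ and at most $2^m$ concepts
$E^{n+1}_t$ to the DAG. The disjunction in $E^{n+1}_t$ has at most $(\ell+1)^K$
disjuncts, each with at most $mN$ conjuncts. The total time is $2^{2^{O(m)}}$.
Finally, a DAG with $g$ nodes and outdegree at most two unfolds into a tree with
at most $2^g$ nodes, which gives the triple exponential bounds.
\end{proof}

We close with two remarks. First, Lemma~\ref{lem:global} does not say that the
elements found in $\Jmc$ are bisimilar to $d$, even up to depth $N$. This is why
there is no conflict with the non-elementary lower bounds
of~\cite{JKW25}: $E^N_t$ need not be the strongest consequence of $t$ of its
depth. Second, the proof shows that if no interpolant exists, then $C_0$ and
$\neg D_0$ hold at $\Sigma$-bisimilar elements of a finite model of $\Omc$. So
the bisimulation criterion for interpolant existence~\cite[Lemma~1]{JKW25},
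usually derived by compactness, comes out as a consequence.

\section{Conclusion}

One recurrence computes \ALC interpolants, whenever they exist, for \ALCQ
concepts under \ALCHQ ontologies, as DAGs in double exponential time. This
reproves the result of~\cite{JKW25} for \ALCH and saves an exponential in both
the DAG size and the time for writing out the interpolant for \ALCQ. The
algorithm does not test whether an interpolant exists; for \ALCH and \ALCQ, the
procedures of~\cite{AJMOW23,KTWZ25} do so in double exponential time.

We have not considered lower bounds, nominals, or inverse roles. The model in
Lemma~\ref{lem:global} copies elements and lets them share successors, so it
does not carry over to these constructors as it stands. It would be interesting
to know whether a similar recurrence can replace the elimination of sets of
mosaics that is used for nominals in~\cite{JKW26}.

\end{document}
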